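# The Minimax Regret of Online Linear Quadratic Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender who observes a $d$-dimensional Gaussian state faces $T$ adversarially chosen receivers. All players have quadratic costs, and the sender also pays a price $b\ge0$ for reducing the entropy of the receiver's estimation error. Velicheti, Bastopcu, Etesami and Başar proved regret $O(\log T)$ with full information and $O(T^{3/4})$ with bandit feedback, for a smoothed entropy cost and with constants polynomial in $d$. We determine the minimax regret for the exact entropy cost up to universal constants, for all $T$, all $d\ge3$, and all $b$ below a universal constant. With $k=\min\{d,1/b\}$, it is $\min\{T,\,b^{-1}\log(1+b\sqrt{kT})\}$ under full information. Under bandit feedback it is
$$\min\Big\{T,\ dT^{2/3},\ \sqrt{kdT/b},\ d^2\sqrt{TL}\Big\},\qquad L=\log\Big(e+\min\Big\{\frac1{bd^2},\frac{\sqrt T}{d^3}\Big\}\Big).$$
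At a fixed positive price, the full information regret is therefore free of the dimension, and an efficient bandit algorithm has regret $O(\sqrt{dT})$. General linear bandit theory gives only $O(d^2\sqrt{T\log T})$.

## I. INTRODUCTION

A rating agency must decide which attributes of a firm to report and how precisely to measure them. Precision is expensive, and investors use the report for purposes that the agency does not know in advance. Often the agency sees only how well a reporting rule has served it. We ask how much it must lose while learning a good rule, and how this loss depends on the number of attributes and the price of precision.

Bayesian persuasion [1] describes such a sender, and [2] adds a cost for informative signals. With a Gaussian prior and quadratic costs, the sender's problem reduces to the choice of a covariance matrix [3], [4]. Learning against adversarial receivers was introduced for finite games in [5], where $\tilde O(\sqrt T)$ regret is now known under partial feedback [6].

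Velicheti, Bastopcu, Etesami and Başar [7] formulated the online Gaussian problem. With full information they obtained regret $O(\sqrt T)$ for free signals and $O(\log T)$ for an $\epsilon$-smoothed entropy cost. The constant in the latter bound contains a factor $d^3$ and diverges as $\epsilon\to0$. With bandit feedback they obtained $O(T^{3/4})$.

General results already improve the exponent $3/4$. The recent bound for convex bandits [8], applied in dimension $d(d+1)/2$, gives $\tilde O(d^3\sqrt T)$. Since the signaling cost is known, one can also treat it as an extra coordinate of a linear bandit and obtain $O(d^2\sqrt{T\log T})$ from [9]. This is the best earlier bound we know. Sharper results exist for bandit principal component analysis [10], [11], but there the actions have rank one and carry no signaling cost.

We give matching upper and lower bounds for both kinds of feedback, with no logarithmic gap. The entropy cost helps the sender in two ways: it adds curvature, and it limits the number of directions worth disclosing to $k=\min\{d,1/b\}$. At a fixed price, our bandit bound improves on $d^2\sqrt{T\log T}$ by a factor of order $d^{3/2}\sqrt{\log T}$. At price zero, the minimax regret is of order $dT^{2/3}$ for $d^3\le T\le d^6$, and of order $d^2\sqrt{T\log(e+T/d^6)}$ afterwards.

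Several of our tools come from earlier work. Our main algorithm is regularized dual averaging [12] with a quadratic-measurement estimator of the kind used in [10], [11]. One concentration estimate follows Oliveira's method [13]. For very small prices we use Thompson sampling and minimax duality [14]–[16], with a log-determinant potential related to that of [17]. Charging information to regret in a lower bound is an established idea; see [18] and, for a Cramér–Rao version, [19]. We combine it with the van Trees inequality [20], which is used in a similar way for low-rank tomography in [21]. A necessary factor $\sqrt{\log T}$ is also known for one-dimensional adversarial convex bandits, by a result of Gao and Gao described in [22, Sec. 2.3].

*Notations.* We write $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. The Frobenius or Euclidean norm is $|\cdot|$, and the operator norm is $\|\cdot\|$. The identity and zero matrices are $I$ and $O$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$. We set $1/0=\infty$ and $0\cdot\infty=0$.

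## II. SYSTEM MODEL AND PROBLEM FORMULATION

We use the model of [7]. In round $t$, the sender commits to a possibly random policy $\eta_t$. A fresh state $\omega\sim\mathcal N(0,\Sigma_0)$ in $\mathbb R^d$ is drawn, where $\Sigma_0\succ O$. A receiver of type $(Q_t,R_t)$ sees the signal and chooses $u$ to minimize the conditional mean of $|Q_t\omega+R_tu|^2$. Thus $u=-\Lambda_t\hat\omega$, where $\hat\omega$ is the posterior mean and $\Lambda_t=(R_t^\top R_t)^{-1}R_t^\top Q_t$. The sender's cost is
$$(1-\beta)\,\mathbb E|Q_S\omega+R_Su|^2-\beta\,h(\omega-\hat\omega),$$
where $h$ is differential entropy and $\beta\in[0,1)$.

We express the boundedness of types through a known number $G$ that bounds both $\mathbb E|Q_S\omega|^2$ and every $\mathbb E|(Q_S-R_S\Lambda_t)\omega|^2$. These are the quadratic costs of silence and of full disclosure.

### A. The Static Game in Normalized Form

Define $b=\beta/(2(1-\beta)G)$ and
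$$B=\tfrac1G\Sigma_0^{1/2}Q_S^\top Q_S\Sigma_0^{1/2},\qquad M_t=\tfrac1G\Sigma_0^{1/2}(Q_S-R_S\Lambda_t)^\top(Q_S-R_S\Lambda_t)\Sigma_0^{1/2}.$$
These matrices are positive semidefinite (psd) with trace at most one. On $\mathscr K=\{X:O\preceq X\preceq I\}$, put
$$H(X)=-\log\det(I-X),\qquad \ell_t(X)=\langle M_t-B,X\rangle+bH(X).$$
The following reduction is that of [4], [7].

**Lemma 1.** *Every policy has $X:=\Sigma_0^{-1/2}\mathbb E[\hat\omega\hat\omega^\top]\Sigma_0^{-1/2}\in\mathscr K$. Up to an additive constant independent of the policy and the type, its cost is at least $(1-\beta)G\ell_t(X)$. For every $X\in\mathscr K$, some policy attains equality. The cost depends on the type only through $\langle M_t,X\rangle$.*

*Proof.* The error $\omega-\hat\omega$ is orthogonal to $\hat\omega$, so its covariance is $\Sigma_0^{1/2}(I-X)\Sigma_0^{1/2}$. The quadratic cost is therefore $G\langle B,I-X\rangle+G\langle M_t,X\rangle$. Gaussians maximize entropy at a given covariance, so
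$$-h(\omega-\hat\omega)\ge\tfrac12H(X)-\tfrac12\log\det(2\pi e\Sigma_0).$$
The signal $X^{1/2}\Sigma_0^{-1/2}\omega+w$, with independent $w\sim\mathcal N(0,I-X)$, induces $X$ and has a Gaussian error. ∎

All psd matrices $B,M_t$ of trace at most one arise in this way: take $G=1$, $\Sigma_0=R_S=R_t=I$, $Q_S=B^{1/2}$ and $Q_t=B^{1/2}-M_t^{1/2}$. For both upper and lower bounds, we may thus regard the sender as choosing $X_t\in\mathscr K$ with loss $\ell_t(X_t)$.

If $b\ge1$, silence is always optimal. We assume throughout that
$$0\le b\le2^{-9},\qquad k:=\min\{d,1/b\}.$$

### B. The Entropy Cost as a Regularizer

The function $H$ is nonnegative. It is $1$-strongly convex, because its second derivative in direction $Z$ is $\operatorname{Tr}[((I-X)^{-1}Z)^2]\ge|Z|^2$. For $a,\nu\ge0$ with $a+\nu>0$, and symmetric $\Theta$, let
$$\Phi_{a,\nu}(\Theta)=\max_{X\in\mathscr K}\Big\{\langle\Theta,X\rangle-aH(X)-\frac\nu2|X|^2\Big\}.$$
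The maximizer is $\nabla\Phi_{a,\nu}(\Theta)$, and it is $1/(a+\nu)$-Lipschitz in $\Theta$. By von Neumann's trace inequality, it is obtained by replacing each eigenvalue $\theta$ of $\Theta$ by
$$\arg\max_{0\le x\le1}\{\theta x+a\log(1-x)-\nu x^2/2\}.$$
This number is zero whenever $\theta\le a$.

Let $X^*$ minimize $\sum_{t\le T}\ell_t$. For $b>0$, the matrix $B-T^{-1}\sum_tM_t\preceq B$ has at most $1/b$ eigenvalues above $b$. Hence $X^*$ has rank at most $k$. Since also $\ell_t(O)=0$ and $\langle M_t-B,X\rangle\ge-1$ on $\mathscr K$,
$$|X^*|^2\le k,\qquad bH(X^*)\le1.\tag{1}$$

The same threshold makes the maximizer insensitive to noise in most directions. Write $\Phi=\Phi_{a,\nu}$ and
$$D(\Theta;Z)=\Phi(\Theta+Z)-\Phi(\Theta)-\langle\nabla\Phi(\Theta),Z\rangle.$$

**Lemma 2.** *We have $D(\Theta;Z)\le|Z|^2/(2(a+\nu))$. Moreover, let $a>0$ and let $P$ project onto the eigenvectors of $\Theta$ with eigenvalue above $a/2$. If $Z\preceq(a/2)I$, then $D(\Theta;Z)\le|PZ|^2/a$.*

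*Proof.* The first claim follows from the Lipschitz property. For the second, let $Z_2=(I-P)Z(I-P)$ and $Z_1=Z-Z_2$. The matrices $\Theta$ and $\Theta+Z_2$ are block diagonal with respect to $P$. Their $P$-blocks agree, and their other blocks have all eigenvalues at most $a$. Hence $\Phi$ and $\nabla\Phi$ agree at these two matrices, and $\langle\nabla\Phi(\Theta),Z_2\rangle=0$. It follows that
$$D(\Theta;Z)=D(\Theta+Z_2;Z_1)\le\frac{|Z_1|^2}{2a}\le\frac{|PZ|^2}{a}.\qquad∎$$

## III. ONLINE LINEAR QUADRATIC PERSUASION

The sender knows $B$, $b$ and $T$. As in [7], the types are fixed before play begins. Under *full information*, the sender sees the type after each round. Under *bandit feedback*, it sees only the cost of its policy, as defined in Section II. By Lemma 1, this amounts to seeing $\langle M_t,X_t\rangle$. The regret is
$$\operatorname{Reg}_T=\mathbb E\sum_{t=1}^T\ell_t(X_t)-\min_{X\in\mathscr K}\sum_{t=1}^T\ell_t(X).$$
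In the original units it is multiplied by $(1-\beta)G$. Let $\mathcal R_T^{\rm full}$ and $\mathcal R_T^{\rm bandit}$ denote $\sup_B\inf_{\text{algorithm}}\sup_{M_1,\dots,M_T}\operatorname{Reg}_T$ under the two kinds of feedback.

**Theorem 1.** *For all $d,T\ge1$ and $0\le b\le2^{-9}$,*
$$\mathcal R_T^{\rm full}\asymp\min\Big\{T,\ \frac1b\log\big(1+b\sqrt{kT}\big)\Big\},$$
*where the second term is read as $\sqrt{dT}$ when $b=0$.*

**Theorem 2.** *For all $d\ge3$, $T\ge1$ and $0\le b\le2^{-9}$,*
$$\mathcal R_T^{\rm bandit}\asymp\min\Big\{T,\ dT^{2/3},\ \sqrt{kdT/b},\ d^2\sqrt{TL}\Big\},\qquad L=\log\Big(e+\min\Big\{\frac1{bd^2},\frac{\sqrt T}{d^3}\Big\}\Big).$$

Theorem 2 separates three ranges of prices.

| Price | Minimax bandit regret |
|---|---|
| $b\ge1/d$ | $\min\{T,\ \sqrt{dT}/b\}$ |
| $1/d^2\le b\le1/d$ | $\min\{T,\ dT^{2/3},\ d\sqrt{T/b}\}$ |
| $b\le1/d^2$ | $\min\{T,\ dT^{2/3},\ d^2\sqrt{TL}\}$ |

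This section proves the upper bounds. Playing $X_t=O$ gives regret at most $T$. All other bounds except $d^2\sqrt{TL}$ come from one algorithm.

Let $x\in\mathbb R^d$ have independent coordinates equal to $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. A *probe* is the action $xx^\top/(6d)$. It has rank at most one and norm at most $1/2$, so its loss is at most $1$. Its feedback reveals $y=x^\top M_tx\in[0,3d]$.

The coordinates of $x$ have the same first four moments as a standard Gaussian. Their odd moments vanish and their even moments are at most the Gaussian ones. Therefore, for psd $A_1,\dots,A_j$ with $j\le4$,
$$\mathbb E[y(xx^\top-I)]=2M_t,\qquad \mathbb E\prod_{i\le j}x^\top A_ix\le105\prod_{i\le j}\operatorname{Tr}A_i.\tag{2}$$
The inequality follows from the Hölder and Minkowski inequalities and the bound $\mathbb E(u^\top x)^{2j}\le105|u|^{2j}$. For any orthogonal projection $P$, it gives
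$$\mathbb E\big[(1+y^2)|P(xx^\top-I)|^2\big]\le Cd\operatorname{Tr}P.\tag{3}$$

> **Algorithm 1: Dual averaging with probes**
>
> **Input:** $m,\nu\ge0$ and probabilities $\gamma_t$. Set $\Theta_0=O$ and $a_t=b(m+t)$.
>
> For $t=1,\dots,T$:
> 1. Compute $Y_t=\nabla\Phi_{a_t,\nu}(\Theta_{t-1})$.
> 2. *Full information* ($\gamma_t=0$): play $Y_t$ and set $\hat M_t=M_t$.
> 3. *Bandit feedback:* with probability $\gamma_t$, play a fresh probe and set $\hat M_t=y_t(x_tx_t^\top-I)/(2\gamma_t)$. Otherwise play $Y_t$ and set $\hat M_t=O$.
> 4. Set $Z_t=B-\hat M_t$ and $\Theta_t=\Theta_{t-1}+Z_t$.

Each round needs one eigendecomposition. The estimates $\hat M_t$ are independent, and by (2) they are unbiased.

**Lemma 3.** *Let $D_t=D(\Theta_{t-1};Z_t)$, computed for $\Phi_t:=\Phi_{a_t,\nu}$. Algorithm 1 satisfies*
$$\operatorname{Reg}_T\le m+\frac{\nu k}2+2\sum_t\gamma_t+\sum_t\mathbb ED_t.$$

*Proof.* Since $Y_t$ attains $\Phi_t(\Theta_{t-1})$, we have $\Phi_t(\Theta_{t-1})\le\Phi_{t-1}(\Theta_{t-1})-bH(Y_t)$. Thus
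$$\Phi_t(\Theta_t)-\Phi_{t-1}(\Theta_{t-1})\le\langle Z_t,Y_t\rangle-bH(Y_t)+D_t.$$
Sum over $t$, and use $\Phi_0(O)=0$ together with
$$\Phi_T(\Theta_T)\ge\langle\Theta_T,X^*\rangle-b(m+T)H(X^*)-\frac\nu2|X^*|^2.$$
Taking expectations and applying (1) bounds the regret of the sequence $Y_t$ by $m+\nu k/2+\sum_t\mathbb ED_t$. Replacing $Y_t$ by a probe adds at most $2$ to the loss. ∎

### A. Full Information Feedback

Take $m=0$. Since $|B-M_t|^2\le2$, Lemmas 2 and 3 give
$$\operatorname{Reg}_T\le\frac{\nu k}2+\sum_{t=1}^T\frac1{\nu+bt}.$$
If $b\sqrt{kT}\le1$, the choice $\nu=\sqrt{T/k}$ gives at most $\frac32\sqrt{kT}$. Otherwise $\nu=1/(bk)$ gives at most $b^{-1}(\frac12+\log(1+b^2kT))$. This proves the upper bound in Theorem 1. Because $b^2k\le b$, the second bound does not grow with $d$.

### B. Bandit Feedback

The estimator has variance of order $d^2/\gamma_t$. Lemma 2 lets us pay only $kd/\gamma_t$, provided that noise does not create many large eigenvalues of $\Theta_{t-1}$. This requires control of the lower tail of $\sum_s\hat M_s$ only. The next lemma is proved in Appendix A.

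**Lemma 4.** *Let $V_t=\sum_{s<t}1/\gamma_s$. With probability at least $1-2/d$, we have $\sum_{s<t}\hat M_s\succeq-300\sqrt{dV_t}\,I$.*

**Lemma 5.** *Under bandit feedback, silence or a suitably tuned Algorithm 1 has regret at most $C\min\{dT^{2/3},\sqrt{kdT/b}\}$.*

*Proof.* By (3), every projection $P$ determined by the past satisfies
$$\mathbb E\big[|PZ_t|^2\mid\text{past}\big]\le Cd\operatorname{Tr}P/\gamma_t.\tag{4}$$

*First bound.* If $T\le d^3$, silence suffices. Otherwise take $m=0$, $\nu=T^{2/3}$ and $\gamma_t=dT^{-1/3}$. Lemma 2 and (4) with $P=I$ give $\mathbb ED_t\le Cd^2/(\gamma_t\nu)=CdT^{-1/3}$. Lemma 3 gives the claim.

*Second bound.* Let $b>0$, and take
$$\nu=0,\qquad m=C_0kd/b,\qquad\gamma_t=\sqrt{m/(m+t)},\qquad C_0=1200^2.$$
If $T\le m$, silence suffices, so assume $T>m$. We claim that
$$\mathbb ED_t\le\frac{Ckd}{\gamma_ta_t}.\tag{5}$$
For $k=d$, this follows from (4) with $P=I$.

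Suppose that $k=1/b$. Then $\gamma_ta_t\ge bm\ge5d$. Since $y_t\le3d$,
$$Z_t\preceq\Big(1+\frac{3d}{2\gamma_t}\Big)I\preceq\frac{a_t}2I.$$
The second part of Lemma 2 thus applies. Call its projection $P_t$.

We have $V_t\le(m+t)^2/m=a_t^2/(C_0d)$. By Lemma 4, with probability at least $1-2/d$,
$$\Theta_{t-1}\preceq(t-1)B+\frac{a_t}4I.$$
On this event, $\operatorname{Tr}P_t$ is at most the number of eigenvalues of $B$ above $b/4$, which is at most $4/b$. Hence $\mathbb E\operatorname{Tr}P_t\le4/b+2\le6k$, and (4) proves (5).

Lemma 3 now gives
$$\operatorname{Reg}_T\le m+4\sqrt{mT}+\frac{Ckd}b\sum_{t=1}^T\frac1{\sqrt{m(m+t)}}\le C\sqrt{mT}.\qquad∎$$

### C. Bandit Feedback When Information Is Cheap

For very small prices, the sender should also learn from the rounds in which it does not probe. The next proof shows that a suitable algorithm exists, but does not give an efficient one.

**Lemma 6.** $\mathcal R_T^{\rm bandit}\le Cd^2\sqrt{TL}$.

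*Proof.* If $T<4d^4$, silence suffices. Otherwise let $\gamma=d^2/\sqrt T\le1/2$.

*Reduction to a Bayesian problem.* Multiplying $X$ by $1-1/(2T)$ increases its total loss by at most $1/2$. The losses are uniformly Lipschitz on $(1-1/(2T))\mathscr K$. This set therefore has a finite subset $\mathscr N$ whose best element $X^\circ$ has total loss within $1$ of the optimum, for every sequence of types.

Restrict the sender to probes and to midpoints of pairs in $\mathscr N$. For a midpoint $A$, put $y=\langle M_t,A\rangle\in[0,1]$. For either kind of action, the sender rounds $y$ at random to an adjacent integer $\tilde y$ with mean $y$, and retains only $\tilde y$. There are now finitely many deterministic strategies, and the losses are bounded. By the minimax theorem, it suffices to bound the Bayesian regret for each finitely supported prior on $(M_1,\dots,M_T)$.

*The strategy.* Let $\mathbb E_t$ denote expectation given the history before round $t$. Let $\bar X_t=\mathbb E_tX^\circ$, and let $\mathcal C_t$ be the conditional covariance of $X^\circ$, viewed as an operator on symmetric matrices. With probability $\gamma$, play a probe. Otherwise play the midpoint $A_t$ of two independent draws from the posterior of $X^\circ$.

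The midpoint has mean $\bar X_t$ and covariance $\mathcal C_t/2$. Strong convexity gives $\mathbb E_tH(A_t)\le\mathbb E_tH(X^\circ)-\frac14\operatorname{Tr}\mathcal C_t$. Given the history, the action is independent of the types, so
$$\mathbb E_t[\ell_t(X_t)-\ell_t(X^\circ)]\le2\gamma+\mathbb E_t\langle M_t,\bar X_t-X^\circ\rangle-\frac b4\operatorname{Tr}\mathcal C_t.\tag{6}$$

*An estimator.* Let $U_t=x_tx_t^\top-I$ after a probe, and $U_t=A_t-\bar X_t$ otherwise. Set
$$\Gamma_t=2\gamma\,\mathrm{Id}+\frac{1-\gamma}2\mathcal C_t,\qquad\tilde M_t=\tilde y_t\Gamma_t^{-1}U_t.$$
By (2), $\tilde M_t$ has mean $M_t$ given the history and all the types.

Consider $\mathbb E_t\langle\tilde M_t,\Gamma_t\tilde M_t\rangle$. Midpoints contribute at most $\frac{1-\gamma}2\operatorname{Tr}(\Gamma_t^{-1}\mathcal C_t)\le d^2$. Probes contribute at most $Cd^2$, by (3) and $\Gamma_t\succeq2\gamma\,\mathrm{Id}$. Since $\mathcal S_t:=\mathcal C_t+\gamma\,\mathrm{Id}\preceq4\Gamma_t$, we obtain $\mathbb E_t\langle\tilde M_t,\mathcal S_t\tilde M_t\rangle\le Cd^2$.

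*The potential.* Let $\Psi_t=\log\det(\mathrm{Id}+\mathcal C_t/\gamma)\ge0$ and $\delta_t=\bar X_t-\bar X_{t+1}$. The law of total variance gives $\mathbb E_t\mathcal C_{t+1}=\mathcal C_t-\operatorname{Cov}_t(\delta_t)$. By concavity of $\log\det$,
$$\mathbb E_t\langle\delta_t,\mathcal S_t^{-1}\delta_t\rangle\le\Psi_t-\mathbb E_t\Psi_{t+1}.$$
The matrix $X^\circ$ is a function of the types, and $\tilde M_t$ is known after round $t$. Hence, for any $w_t>0$,
$$\mathbb E_t\langle M_t,\bar X_t-X^\circ\rangle=\mathbb E_t\langle\tilde M_t,\bar X_t-X^\circ\rangle=\mathbb E_t\langle\tilde M_t,\delta_t\rangle\le\frac{Cd^2}{w_t}+w_t(\Psi_t-\mathbb E_t\Psi_{t+1}).$$
Take $w_t=\sqrt{t/L}$, so that $w_t-w_{t-1}\le1/\sqrt{tL}$. Substituting in (6) and summing by parts bounds the Bayesian regret by
$$Cd^2\sqrt{TL}+\sum_{t=1}^T\mathbb E\Big[\frac{\Psi_t}{\sqrt{tL}}-\frac b4\operatorname{Tr}\mathcal C_t\Big].\tag{7}$$

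Put $z_t=\operatorname{Tr}\mathcal C_t/(\gamma d^2)$. Jensen's inequality gives $\Psi_t\le d^2\log(1+z_t)$. There are two cases.

- If $\sqrt T/d^3\le1/(bd^2)$, then $\operatorname{Tr}\mathcal C_t\le d$ gives $z_t\le\sqrt T/d^3$. Thus $\Psi_t\le d^2L$.
- Otherwise, use $\log(1+z_t)\le\log(1+\rho_t)+z_t/\rho_t$ with $\rho_t=4\sqrt{T/t}/(bd^2)$. The term $z_t/\rho_t$ contributes at most $\frac b4\operatorname{Tr}\mathcal C_t$ to the bracket in (7), and so is cancelled. Also $\log(1+\rho_t)\le L+\log(4\sqrt{T/t})$.

In both cases the bracket is at most $d^2\big(L+\log(4\sqrt{T/t})\big)/\sqrt{tL}$. These terms sum to at most $Cd^2\sqrt{TL}$. ∎

Lemmas 5 and 6 prove the upper bound in Theorem 2.

The arguments also apply to the smoothed cost of [7]. It replaces $H$ by
$$H_\epsilon(X)=\log\det(I+\epsilon\Sigma_0^{-1})-\log\det(I+\epsilon\Sigma_0^{-1}-X).$$
If $\epsilon I\preceq\Sigma_0$, then $0\le H_\epsilon\le H$ and $H_\epsilon$ is $\frac14$-strongly convex. Only the rank bound in (1) and the second part of Lemma 2 use more than these properties. All our upper bounds therefore hold for $H_\epsilon$ with $k$ replaced by $d$, uniformly over such $\epsilon$.

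## IV. LOWER BOUNDS

We use the van Trees inequality [20] in the following form.

**Lemma 7.** *Let a parameter $\theta\in\mathbb R^n$ and data $o$ have joint density $g^2$ with respect to the product of Lebesgue measure and a $\sigma$-finite measure. Suppose that each $g(\cdot,o)$ is Lipschitz with compact support. Then every estimator satisfies*
$$\mathbb E|\hat\theta(o)-\theta|^2\ge\frac{n^2}{\mathbb E|\nabla_\theta\log g^2|^2}.$$

*Proof.* For each $o$, integration by parts gives $\int\langle\hat\theta(o)-\theta,\nabla_\theta g^2\rangle\,d\theta=n\int g^2\,d\theta$. Integrate over $o$ and apply Cauchy–Schwarz. ∎

The lower bound in Theorem 1 needs only diagonal matrices and is proved in Appendix B. For Theorem 2, the adversary hides a subspace that the sender ought to disclose. In successive phases it raises the penalty for disclosing anything else, while the optimal policy stays the same. Each phase then forces the sender to locate the subspace more precisely.

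### A. A Family of Receivers

Let
$$p=\Big\lfloor\min\Big\{\frac d3,\frac1{512b}\Big\}\Big\rfloor,\qquad q=d-2p,\qquad n=pq,\qquad\alpha=\frac1{16p}.$$
Then $p\ge1$ and $n\asymp kd$. Fix $r>0$ and an integer $1\le N\le T$ such that
$$b\le r,\qquad4^{N-1}r\le b+\frac1{512d}.\tag{8}$$
In particular, $16r\le\alpha$. Put $r_j=4^jr$ for $0\le j<N$.

Write $\mathbb R^d=\mathbb R^p\oplus\mathbb R^p\oplus\mathbb R^q$, and let $E_1,E_2$ project onto the first two summands. For $W\in\mathbb R^{q\times p}$ with $\|W\|\le1$, let $P=P_W$ project onto the graph $\{(0,u,Wu):u\in\mathbb R^p\}$. Put $\bar P=I-E_1-P$.

The sines of the principal angles between the graphs of $W$ and $W'$ are the singular values of
$$(I+W'W'^\top)^{-1/2}(W-W')(I+W^\top W)^{-1/2}.$$
Consequently,
$$\|P_W-P_{W'}\|\le\|W-W'\|,\qquad\tfrac12|W-W'|^2\le|P_W-P_{W'}|^2\le2|W-W'|^2.\tag{9}$$

Define
$$B=\alpha(2E_1+E_2)+\frac I{8d},\qquad M^{(j)}(W)=B-\alpha E_1-2rP+(r_j-b)\bar P+16r\,\bar PE_2\bar P.$$
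We first check that these matrices are admissible. Let $K=E_2+\bar PE_2\bar P$. Since $\|W\|\le1$, every $v\in\mathbb R^d$ satisfies
$$|Pv|^2\le2|E_2Pv|^2\le4|E_2v|^2+4|E_2\bar Pv|^2.$$
Thus $P\preceq4K$. Together with $\alpha\ge16r$, this gives
$$M^{(j)}(W)\succeq\alpha E_1+\frac I{8d}+8rK.\tag{10}$$
Moreover, $\operatorname{Tr}B=\frac5{16}$ and $\operatorname{Tr}M^{(j)}(W)\le\frac14+\frac1{512}+\frac1{16}<\frac12$.

Let $s=1-b/(2r)\ge1/2$ and $X_W=(1-b/\alpha)E_1+sP$. The excess loss of an action $X$ over $X_W$ is
$$\Delta_j(X,W)=\langle M^{(j)}(W)-B,X-X_W\rangle+bH(X)-bH(X_W).$$
The next lemma shows that a good action locates $W$, and that an informative action is costly.

**Lemma 8.** *For $X\in\mathscr K$ and $\|W\|,\|W'\|\le1$, we have $\Delta_j(X,W)\ge0$, and the following hold.*

*(a) If $\|W-W'\|\le2^{-j}$, then $r_j|W-W'|^2\le48\big(\Delta_j(X,W)+\Delta_j(X,W')\big)$.*

*(b) If $X\ne O$, then $\big|\nabla_W\log\langle M^{(j)}(W),X\rangle\big|^2\le Cr_j(1+r_jkd)\,\Delta_j(X,W)$.*

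*Proof.* Write $\Delta=\Delta_j(X,W)$ and $M=M^{(j)}(W)$. Fischer's determinant inequality and $-\log(1-x)\ge x$ give
$$H(X)\ge H(E_1XE_1)+H(PXP)+\langle\bar P,X\rangle.$$
For $\lambda>b$, the function $f(x)=-\lambda x-b\log(1-x)$ is minimized on $[0,1]$ at $x_0=1-b/\lambda$. Its derivative is $\lambda(x-x_0)/(1-x)$, so $f(x)-f(x_0)\ge\lambda(x-x_0)^2/2$. Apply this to the eigenvalues of the first two blocks, with $\lambda=\alpha$ and $\lambda=2r$, and drop the term $16r\langle\bar PE_2\bar P,X\rangle\ge0$. We obtain
$$\Delta\ge\frac\alpha2\big|E_1XE_1-(1-b/\alpha)E_1\big|^2+r|PXP-sP|^2+r_j\langle\bar P,X\rangle.\tag{11}$$

(a) Use primes for the objects associated with $W'$, and let $A=(P-P')^2=(\bar P'-\bar P)^2$. By (11),
$$\langle A,X\rangle\le2\langle\bar P,X\rangle+2\langle\bar P',X\rangle\le2(\Delta+\Delta')/r_j.$$
The matrix $A$ commutes with $P$, since $AP=PA=P-PP'P$. Hence $A\succeq AP\succeq O$. Put $\tau=\operatorname{Tr}(AP)=|P-P'|^2/2$. By (9), $|AP|^2\le\|A\|\tau\le4^{-j}\tau$. Using (11) again,
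$$\langle A,X\rangle\ge\langle AP,PXP\rangle\ge s\tau-|AP|\,|PXP-sP|\ge\frac\tau2-\sqrt{\frac{\tau\Delta}{r_j}}\ge\frac\tau4-\frac\Delta{r_j}.$$
Thus $r_j\tau\le12(\Delta+\Delta')$. Finally, (9) gives $\tau\ge|W-W'|^2/4$.

(b) Let a dot denote the derivative in a direction $\dot W$. We have $\dot P=P\dot P\bar P+\bar P\dot PP$ and $|\dot P|\le\sqrt2|\dot W|$. Also
$$\dot M=-(2r+r_j-b)\dot P-16r(\dot PE_2\bar P+\bar PE_2\dot P).$$
Therefore
$$|\nabla_W\langle M,X\rangle|^2\le Cr_j^2\big(|PX\bar P|^2+|E_2\bar PX|^2\big).\tag{12}$$

Suppose first that $\langle E_1,X\rangle>p/4$. Then (10) gives $\langle M,X\rangle\ge1/64$. Each squared norm on the right of (12) is at most $|\bar PX|^2\le\langle\bar P,X\rangle\le\Delta/r_j$. The left side of (b) is thus at most $Cr_j\Delta$.

Suppose instead that $\langle E_1,X\rangle\le p/4$. The first term of (11) gives $\Delta\ge\alpha p/32=1/512$. Since $X^2\preceq\|X\|X$ and $P\preceq4K$, the two squared norms in (12) sum to at most $5\|X\|\langle K,X\rangle$. By (10), $K\preceq2I$ and $r\ge b$,
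$$\|X\|\le8d\langle M,X\rangle,\qquad\langle K,X\rangle\le\min\Big\{\frac1{8r},16d\Big\}\langle M,X\rangle\le16k\langle M,X\rangle.$$
The left side of (b) is thus at most $Cr_j^2kd\le512Cr_j^2kd\,\Delta$. ∎

### B. Bandit Feedback

**Lemma 9.** *Whenever (8) holds,*
$$\mathcal R_T^{\rm bandit}\ge c\min\big\{Tkr,\ kd\sqrt{TN/\kappa}\big\},\qquad\kappa=1+4^{N-1}rkd.$$

*Proof.* *The prior.* Let $\varphi$ be the density of a $q\times p$ matrix with independent $\mathcal N(0,1/(64d))$ entries. Its expected operator norm is at most $(\sqrt p+\sqrt q)/(8\sqrt d)\le1/4$. Let $\chi(W)=\min\{1,(2-2\|W\|)_+\}$, and let $\mu$ be the density proportional to $\chi^2\varphi$.

Markov's inequality gives $\int\chi^2\varphi\ge1/2$, and $\chi$ is $2$-Lipschitz. Thus $\mu$ is supported on $\{\|W\|\le1\}$, its square root is Lipschitz, and
$$\mathbb E_\mu|\nabla\log\mu|^2\le2(32+128nd)\le Cnd.$$
Draw $W_0,\dots,W_{N-1}$ independently from $\mu$, and set $W=\sum_j2^{-j-1}W_j$.

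*The types.* Draw $\zeta_1,\dots,\zeta_T$ independently from the density $f(z)=4\cos^2(2\pi z)$ on $[-\frac14,\frac14]$. Its score $f'/f$ has mean zero and finite variance. Let $\xi_t=e^{\zeta_t}/\mathbb Ee^{\zeta_t}$, so that $\mathbb E\xi_t=1$ and $0<\xi_t<2$.

Split the rounds into consecutive phases $0,\dots,N-1$, each of length at least $T/(2N)$. In phase $j$, let $M_t=\xi_tM^{(j)}(W)$. These matrices are psd, have trace at most one, and are all drawn before play begins.

Let $S_j$ be the expected sum of $\Delta_j(X_t,W)$ over phase $j$, and let $S=\sum_jS_j$. The comparator $X_W$ is the same in every phase, and $\xi_t$ is independent of $(X_t,W)$. Hence the expected regret is at least $S$. We may assume that $S$ is finite.

*One round.* Fix a round $t$ in phase $j$. We apply Lemma 7 to $\theta=2^{-j-1}W_j$. The data consist of the sender's random seed, the matrices $(W_i)_{i\ne j}$, and the earlier observations.

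Up to a known constant, the logarithm of the observation in a round $u$ of phase $i$ is $m_u+\zeta_u$, where $m_u=\log\langle M^{(i)}(W),X_u\rangle$. If $X_u=O$, we reveal $\zeta_u$ and set $m_u=0$. Given the data, the actions are fixed and each $m_u$ is smooth in $\theta$, so Lemma 7 applies. The score is
$$2^{j+1}(\nabla\log\mu)(W_j)-\sum_{u<t}\frac{f'}f(\zeta_u)\,\nabla_Wm_u.$$
Its terms are orthogonal in $L^2$, because $\zeta_u$ is independent of all the $W_i$, the seed and the earlier noise. By Lemma 8(b), its second moment is at most $C\big(4^jnd+\kappa\sum_{i\le j}r_iS_i\big)$.

Let $\hat\theta$ be a measurable minimizer of $\Delta_j(X_t,W-\theta+\theta')$ over $\|\theta'\|\le2^{-j-1}$. It is a function of the data, because $W-\theta$ is. Lemma 8(a) gives $r_j|\hat\theta-\theta|^2\le96\Delta_j(X_t,W)$. Lemma 7 then yields
$$\mathbb E\Delta_j(X_t,W)\ge\frac{cn^2}{nd/r+\kappa\sum_{i\le j}4^{i-j}S_i}.$$

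*Summation.* The average of these denominators over $j$ is at most $nd/r+\frac43\kappa S/N$. Summing over all rounds and applying Jensen's inequality gives
$$S\ge\frac{cTn^2}{nd/r+\kappa S/N}.$$
Hence $S\ge cTnr/d$ or $S^2\ge cTn^2N/\kappa$. Since $n\asymp kd$, the lemma follows. ∎

*Proof of the lower bound in Theorem 2.* First take $N=1$ and $r=b+\min\{1/d,T^{-1/3}\}/512$, which satisfy (8).

- If $k=1/b$, then $b\le r\le2b$ and $\kappa\le3d$. Lemma 9 gives $c\min\{T,\sqrt{kdT/b}\}$.
- If $k=d$, then $Tkr\ge c\min\{T,dT^{2/3}\}$ and $\kappa\le1+bd^2+d^2T^{-1/3}$. Lemma 9 gives $c\min\{T,\ dT^{2/3},\ d\sqrt{T/b},\ d^2\sqrt T\}$.

Let $z=\min\{1/(bd^2),\sqrt T/d^3\}$. If $z<2^{20}$, then $L\le C$ and we are done.

If $z\ge2^{20}$, then $k=d$. Take $r=1/(d^2\sqrt z)\ge b$, and let $N$ be the largest integer with $4^{N-1}\le\sqrt z/512$. Then (8) holds, $1\le N\le T$, $N\asymp L$ and $\kappa\le2$. Since $\sqrt T\ge zd^3$,
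$$Tkr=\frac T{d\sqrt z}\ge d^2\sqrt{Tz}\ge d^2\sqrt{TL}.$$
Lemma 9 gives $\mathcal R_T^{\rm bandit}\ge cd^2\sqrt{TL}$. ∎

## V. CONCLUSION AND DISCUSSION

We have determined the minimax regret of online linear quadratic persuasion jointly in the dimension, the horizon and the price of information. A positive price makes learning much easier. For long horizons, the bandit regret falls from order $d^2\sqrt{T\log T}$ at price zero to order $\sqrt{dT}$ at any fixed price in our range. By Lemma 1, the lower bounds apply to arbitrary signaling policies, while the upper bounds use only linear policies with Gaussian noise.

We have not optimized the constants or the threshold $2^{-9}$. The optimal rate is attained efficiently whenever $b\ge1/d^2$ or $T\le d^6$. In the remaining range our upper bound relies on minimax duality, and we leave an efficient algorithm open. Adaptive adversaries, feedback from a single realized cost, and the general convex sender costs also studied in [7] lie outside our results.

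## APPENDIX A

**Proof of Lemma 4.** The case $t=1$ is trivial, so let $V=V_t>0$. Draw $x_s$ in every round. Put $w_s=y_s/\gamma_s$ if round $s$ is a probe, and $w_s=0$ otherwise. For $z\in\mathbb R^d$, let $F(z)=\sum_{s<t}w_s(x_s^\top z)^2$.

The summands are independent and nonnegative. By (2), their second moments sum to at most $105V|z|^4$. Since $e^{-v}\le1-v+v^2/2$ for $v\ge0$, every $\lambda>0$ satisfies $\mathbb Ee^{J(z)}\le1$, where
$$J(z)=\lambda\big(\mathbb EF(z)-F(z)\big)-53\lambda^2V|z|^4.$$

Let $\rho_u=\mathcal N(u,I/d)$. By Markov's inequality, $\int e^J\,d\rho_0\le e^d$ with probability at least $1-e^{-d}$. On this event, the Donsker–Varadhan inequality gives, for all unit vectors $u$ at once,
$$\int J\,d\rho_u\le\mathrm{KL}(\rho_u\,\|\,\rho_0)+\log\int e^J\,d\rho_0\le\frac{3d}2.$$
We have $\int|z|^4\,d\rho_u=4+6/d\le10$. Taking $\lambda=\sqrt{d/V}$ therefore yields
$$\int(F-\mathbb EF)\,d\rho_u\ge-532\sqrt{dV}.$$

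Now let $S=\sum_{s<t}w_s(1+|x_s|^2/d)$. Then
$$2u^\top\Big(\sum_{s<t}\hat M_s\Big)u=\int F\,d\rho_u-S,$$
and this quantity has nonnegative mean. By (2), $\operatorname{Var}S\le420V$. Chebyshev's inequality gives $S-\mathbb ES\le21\sqrt{dV}$ with probability at least $1-1/d$. Both events hold with probability at least $1-2/d$, and then the displayed quantity is at least $-553\sqrt{dV}$ for every unit $u$. ∎

## APPENDIX B

**Proof of the lower bound in Theorem 1.** Let $p=\min\{T,d,\lfloor1/(16b)\rfloor\}$ and $B=\frac1{2p}\sum_{i\le p}e_ie_i^\top$. Given $\theta\in[0,\frac14]^p$, generate the types independently as follows. Choose $i\le p$ uniformly. Set $M_t=e_ie_i^\top$ with probability $\frac12-\theta_i$, and $M_t=O$ otherwise. We may also reveal $i$ to the sender. Then $\mathbb E[B-M_t\mid\theta]=p^{-1}\sum_i\theta_ie_ie_i^\top$.

*Case $b\sqrt{pT}\le1/44$.* Take $\theta=0$, so that every sender has nonnegative expected loss. The sum $S_i=\sum_t(B-M_t)_{ii}$ is the negative of a centered binomial variable with variance $\sigma^2\ge T/(4p)\ge1/4$. Its fourth moment is at most $3\sigma^4+\sigma^2\le7\sigma^4$. Hölder's inequality then gives $\mathbb E(S_i)_+\ge\sigma/(2\sqrt7)$. Comparing with $X=\frac12\sum_{i:S_i>0}e_ie_i^\top$, the expected regret is at least
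$$\frac{\sqrt{pT}}{22}-bpT\ge\frac{\sqrt{pT}}{44}.$$

*Case $b\sqrt{pT}>1/44$.* Draw the $\theta_i$ independently from the cosine-squared density on $[2bp,4bp]$, whose Fisher information is $C/(bp)^2$. Given $\theta$, the expected loss is $b$-strongly convex, with minimizer
$$X_\theta=\sum_{i\le p}(1-bp/\theta_i)e_ie_i^\top.$$
Round $t$ therefore contributes at least $\frac b2\mathbb E|X_t-X_\theta|^2$ to the regret.

The map $\theta_i\mapsto1-bp/\theta_i$ has derivative at least $1/(16bp)$ on the support. Clipping the diagonal entries of $X_t$ to its range and inverting it gives an estimator with $|\hat\theta-\theta|\le16bp\,|X_t-X_\theta|$. The Fisher information matrix of one round has trace at most $6$. By Lemma 7, round $t$ contributes at least
$$\frac b{2(16bp)^2}\cdot\frac{p^2}{C/(b^2p)+6(t-1)}\ge\frac{c\,bp}{1+b^2p(t-1)}.$$
These terms sum to at least $cb^{-1}\log(1+b^2pT)$.

In both cases the expected regret is at least $cb^{-1}\log(1+b\sqrt{pT})$, read as $c\sqrt{pT}$ when $b=0$. If $p=T$, then $bT\le1/16$ and this is at least $cT$. Otherwise $p\ge k/32$, and it is at least $cb^{-1}\log(1+b\sqrt{kT})$. ∎
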